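\documentclass[final,1p,times,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\SU}{\mathit{SU}}
\newcommand{\Sp}{\mathit{Sp}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\begin{document}

\begin{frontmatter}

\title{Hypercontractivity in All Degrees for the Compact Classical Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a polynomial of degree $d$ in the entries of a Haar distributed element of $\SO(n)$ with $n\ge3$, of $\SU(n)$, or of $\Sp(2m)$. This paper proves that $\|f\|_q\le (q+C)^{d/2}\|f\|_2$ for all $q\ge2$, where $C$ is an absolute constant. There is no restriction on the degree or the rank. The bound is optimal up to the value of $C$, since $q+C$ cannot be replaced by less than the Gaussian value $q-1$. The proof rests on Cauchy identities of product form. A level $d$ inequality for sets of any positive measure and a logarithmic Sobolev inequality for the degree follow.
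\end{abstract}

\end{frontmatter}

\section{Introduction}
Suppose a program claims to produce uniformly random rotations of $\mathbb{R}^n$. A simple check is to pick a polynomial in the matrix entries, such as the trace or a minor, and compare its sample mean with its Haar mean. To interpret the outcome, one has to know how heavy the tails of such a polynomial can be. For a fixed polynomial and large $n$ this is easy, because a few entries of a random rotation are close to independent Gaussian variables. The approximation breaks down for polynomials of high degree in all $n^2$ entries, and a test that is to detect every alternative must use all degrees.

The Sobolev tests of \citet{gine1975invariant} combine all degrees in one weighted sum. For eigenvalue data, \citet{coram2003new} give the character $\chi_\lambda$ the weight $z^{|\lambda|}$, with $0<z<1$. This leads to the kernel
\begin{align}\label{eq:Cauchy}
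\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\overline{\chi_\lambda(h)},
\end{align}
which \citet{sepehri2016cauchy} evaluates by determinants for the orthogonal and symplectic groups. On these groups $|\lambda|$ is the degree of the matrix coefficients of $\lambda$ as polynomials in the entries. Write $f=\sum_d f^{=d}$ for the orthogonal decomposition of a function by degree. Then (\ref{eq:Cauchy}), summed over all irreducible characters, is the kernel on class functions of the operator
\begin{align*}
T_zf=\sum_{d\ge0}z^df^{=d}.
\end{align*}
On the discrete cube and on Gaussian space, $T_z$ is the noise operator. The theorems of \citet{bonami1970}, \citet{nelson1973} and \citet{gross1975} say that it is a contraction from $L^2$ to $L^q$ when $z^{-2}\ge q-1$. Hence polynomials of degree $d$ satisfy $\|f\|_q\le(q-1)^{d/2}\|f\|_2$. The same holds on the circle \citep{weissler1980} and on spheres \citep{beckner1992}.

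The main result of this paper is that there is an absolute constant $C$ such that
\begin{align}\label{eq:Bonami}
\|f\|_q\le(q+C)^{d/2}\|f\|_2
\end{align}
for every $q\ge2$ and every polynomial $f$ of any degree $d$ on $\SO(n)$ with $n\ge3$, on $\SU(n)$, or on $\Sp(2m)$. More precisely, $T_z$ is a contraction from $L^2$ to $L^q$ when $z^{-2}\ge\kappa(q-1)+C$, where $\kappa=1$ for the symplectic groups and $\kappa=1+15/n^2$ for the others. The condition $z^{-2}\ge q-1$ is necessary on every group. The best value of $C$ is not determined here.

The closest earlier work is that of \citet{ellis2024product}, who developed hypercontractivity on compact groups in order to study product mixing. By coupling Haar and Gaussian matrices they prove $\|f\|_q\le(C\sqrt q)^d\|f\|_2$ for $d\le cn$ (their Theorem 2.4), and a level $d$ inequality for sets of measure at least $e^{-cn}$ (their Theorem 1.6). Inequality (\ref{eq:Bonami}) removes both restrictions for the groups above. It also replaces the unspecified factor in front of $\sqrt q$ by the optimal factor $1$. A second known route is the heat semigroup and the criterion of \citet{bakry1985}; see for instance \citet[Appendix D.5]{latourelle2026}. On $\SO(n)$ it gives the constant $(q-1)^{d+d^2/(n-2)}$. The exponent is twice too large for small $d$, and is not linear in $d$.

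The proof has three parts. First, a small change of the weights in (\ref{eq:Cauchy}) turns Sepehri's determinants into Cauchy determinants in elliptic functions. The kernel becomes a positive product whose logarithm can be differentiated, while its eigenvalues stay essentially above $z^d$. Second, linear functions of a Haar matrix are shown to be sub-Gaussian with the sharp constant. Third, the norm of the new operator is differentiated in $z$. Gross's argument starts from the identity operator and uses a logarithmic Sobolev inequality. The argument here starts from the other end, $z=0$, and uses the second variation at a maximizer to reduce the derivative to a statement about linear functions. The use of a second variation is in the spirit of \citet{frank2012}, and the separation of a linear part from a remainder with small Hessian is in the spirit of \citet{bobkov2017}.

\section{Background}\label{sec:Background}
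Throughout, $G$ is one of the following groups of $n\times n$ unitary matrices, with Haar probability measure $dg$. The group $\SU(2)$ is included as $\Sp(2)$.
\begin{center}
\begin{tabular}{l|cccc}
$G$ & $N$ & $\kappa$ & $\omega$ & Ricci curvature\\ \hline
$\SO(n)$, $n\ge3$ & $n$ & $1+15/n^2$ & $(n-1)/2$ & $(n-2)/4$\\
$\Sp(n)$, $n=2m$ & $n$ & $1$ & $(n+1)/2$ & $(n+2)/4$\\
$\SU(n)$, $n\ge3$ & $2n$ & $1+15/n^2$ & $(n^2-1)/n$ & $n/2$
\end{tabular}
\end{center}
The table defines $N$ and $\kappa$. The metric comes from $\ip AB=\re\Tr(A^*B)$, with norm $|A|$, and $\|A\|$ is the operator norm. Every linear function $\ell(g)=\ip Ag$ satisfies $\Delta\ell=-\omega\ell$. In all cases $\kappa<3$, $\omega\ge N/3$, and the Ricci curvature is at least $n/12$. Put $\tau(g)=\re\Tr g$. The letter $C$ denotes absolute constants that may change from line to line.

A polynomial on $G$ means a complex polynomial in the entries and their conjugates. Let $f^{\le d}$ be the orthogonal projection of $f$ onto the polynomials of degree at most $d$, and let $f^{=d}=f^{\le d}-f^{\le d-1}$. These polynomials are spanned by the matrix coefficients of tensor products of at most $d$ copies of $\mathbb{C}^n$ and its dual. Every highest weight $\lambda$ occurring there has $|\lambda|=\sum_j|\lambda_j|\le d$. For $\SU(n)$, $\lambda$ is read as a weight of $U(n)$.

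Elements of the Lie algebra act as left invariant vector fields, and $(X_a)$ is an orthonormal basis. The gradient of a real function $h$ is regarded as a matrix,
\begin{align*}
\nabla h(g)=gZ_h(g),\qquad Z_h=\sum_a(X_ah)X_a .
\end{align*}
Thus $\ip{\nabla\ell}{\nabla h}=\ip A{\nabla h}$ for $\ell=\ip A\cdot$. Define
\begin{align*}
[h]_2=\sup_{|X|,|Y|\le1}\|XYh\|_\infty=\sup_{|Y|\le1}\Lip(Yh).
\end{align*}
Let $[h]_3$ be the supremum of $\|Y_1Y_2Y_3h\|_\infty$ over triples in which two members have $|Y_i|\le1$ and the remaining one has $\|Y_i\|\le1$. At every point,
\begin{align}\label{eq:op}
\|Z_h\|\le2\pi[h]_2 .
\end{align}
To see this, diagonalize $Z=Z_h(g)$. There is $Y$ in the Lie algebra with nonzero eigenvalues $i,-i$ only and with $\ip YZ\ge\|Z\|$; for $\SU(n)$ use the two extreme eigenvalues of the traceless matrix $Z$. The function $s\mapsto h(ge^{sY})$ has period $2\pi$, so its derivative vanishes somewhere in $[-\pi,\pi]$. Its second derivative is at most $2[h]_2$ in absolute value, and its derivative at $0$ is $\ip YZ$.

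Two consequences of the Bakry--\'Emery criterion are needed. Let $\mu=e^Vdg$ be a smooth probability measure with $[V]_2\le n/24$, and let $L=\Delta+\ip{\nabla V}{\nabla\,\cdot}$. Then $\mathrm{Ric}-\nabla^2V\ge n/24$. Consequently, for smooth $h$ and any probability measure $\pi$,
\begin{align}
\Lip(h)&\le\frac{24}n\Lip(Lh),\label{eq:BE1}\\
\Big|\int h\,d\pi-\int h\,d\mu\Big|&\le\Lip(h)\sqrt{48\,D(\pi\,\|\,\mu)/n},\label{eq:BE2}
\end{align}
where $D$ is relative entropy. The first follows by integrating the bound $\Lip(e^{sL}h)\le e^{-sn/24}\Lip(h)$. The second is the dual form \citep{bobkov1999} of Gaussian concentration for Lipschitz functions. For both underlying facts see \citet[ch.~3 and 5]{bakry2014}.

Finally, let $z=e^{-t}\in(0,1)$ and put
\begin{align*}
F(\theta)=\prod_{j\ge1}|1-z^{2j}e^{i\theta}|^2,\qquad H(\theta)=\prod_{j\ge1}|1-z^{2j-1}e^{i\theta}|^2 .
\end{align*}
Let $\sn\theta$, $\cn\theta$, $\dn\theta$ denote Jacobi's elliptic functions with nome $z$, modulus $\mathsf k$ and quarter period $\mathsf K$, evaluated at $\mathsf K\theta/\pi$. The sign $\propto$ means equality up to a nonzero factor that does not depend on the angles. The following formulas are classical \citep[ch.~21 and 22]{whittaker1927}:
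\begin{gather}
\dn\theta\propto\sum_{l\in\Z}\frac{e^{il\theta}}{\cosh tl}\propto\frac{H(\theta+\pi)}{H(\theta)},\qquad
\cn\theta\propto\sum_{l\in\Z+\frac12}\frac{e^{il\theta}}{\cosh tl}\propto\cos\frac\theta2\,\frac{F(\theta+\pi)}{H(\theta)},\label{eq:J1}\\
\sn\theta\propto\sin\frac\theta2\,\frac{F(\theta)}{H(\theta)},\qquad
\frac{\sn^2\theta-\sn^2\phi}{\cos\theta-\cos\phi}\propto\frac{F(\theta-\phi)F(\theta+\phi)}{H(\theta)^2H(\phi)^2},\label{eq:J2}\\
\begin{aligned}
\cn(\theta\pm\phi)&=\frac{\cn\theta\cn\phi\mp\sn\theta\dn\theta\sn\phi\dn\phi}{1-\mathsf k^2\sn^2\theta\sn^2\phi},\\
\dn(\theta\pm\phi)&=\frac{\dn\theta\dn\phi\mp\mathsf k^2\sn\theta\cn\theta\sn\phi\cn\phi}{1-\mathsf k^2\sn^2\theta\sn^2\phi}.
\end{aligned}\label{eq:J3}
\end{gather}

\section{Cauchy Identities of Product Form}\label{sec:Product}
Let $\rho$ be half the sum of the positive roots. For a highest weight $\lambda$ define
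\begin{align}\label{eq:weights}
w_z(\lambda)=\prod_j\frac{\cosh t\rho_j}{\cosh t(\lambda_j+\rho_j)},\qquad
e_z(g)=\sum_\lambda w_z(\lambda)\chi_\lambda(I)\chi_\lambda(g).
\end{align}
Since $\cosh(a+b)\le e^{|b|}\cosh a$, the weights satisfy $w_z(\lambda)\ge z^{|\lambda|}$. For a fixed group they are also $O(z^{|\lambda|})$, so the series converges uniformly. The function $e_z$ has integral one, and convolution with it multiplies the matrix coefficients of $\lambda$ by $w_z(\lambda)$. This section shows that $e_z$ is a product. The method is the determinant expansion of \citet{sepehri2016cauchy}, applied to the weights $w_z$. In types B, C and D the rank is $m$, and $g$ has eigenvalues $e^{\pm i\theta_1},\ldots,e^{\pm i\theta_m}$, together with $1$ in type B. Put
\begin{align*}
P(g)=\prod_{i<j}F(\theta_i-\theta_j)F(\theta_i+\theta_j)\prod_iH(\theta_i)^{-(2m-2)} .
\end{align*}

\subsection{Type B}
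Here $\rho_j=m-j+\frac12$.
\begin{theorem}[\textsc{Product formula for $\SO(2m+1)$}]\label{thm:B}
\begin{align*}
e_z(g)\propto P(g)\prod_i\frac{F(\theta_i)H(\theta_i+\pi)}{H(\theta_i)^2}.
\end{align*}
\end{theorem}
\begin{proof}
Let $h$ have angles $\phi_1,\ldots,\phi_m$, and put $\epsilon_l(\theta)=\sin l\theta$. Define the $m\times m$ matrix
\begin{align}\label{eq:M}
M_{ij}=\sum_{l\in\rho_m+\Z_{\ge0}}\frac{\epsilon_l(\theta_i)\epsilon_l(\phi_j)}{\cosh tl}.
\end{align}
The Weyl character formula reads $\chi_\lambda(g)=\det(\epsilon_{\lambda_j+\rho_j}(\theta_i))/\delta(\theta)$, where
\begin{align*}
\delta(\theta)=\det(\epsilon_{\rho_j}(\theta_i))\propto\prod_i\epsilon_{\rho_m}(\theta_i)\prod_{i<j}(\cos\theta_i-\cos\theta_j).
\end{align*}
The Cauchy--Binet formula therefore gives
\begin{align}\label{eq:CB}
\sum_\lambda w_z(\lambda)\chi_\lambda(g)\chi_\lambda(h)\propto\frac{\det M}{\delta(\theta)\delta(\phi)} .
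\end{align}
By (\ref{eq:J1}) and (\ref{eq:J3}),
\begin{align*}
M_{ij}\propto\cn(\theta_i-\phi_j)-\cn(\theta_i+\phi_j)\propto\frac{v(\theta_i)v(\phi_j)}{1-\mathsf k^2a_ib_j},
\end{align*}
where $v=\sn\cdot\dn$, $a_i=\sn^2\theta_i$ and $b_j=\sn^2\phi_j$. This is a Cauchy matrix, so
\begin{align*}
\det M\propto\prod_iv(\theta_i)v(\phi_i)\,\frac{\prod_{i<j}(a_i-a_j)(b_i-b_j)}{\prod_{i,j}(1-\mathsf k^2a_ib_j)} .
\end{align*}
Insert this in (\ref{eq:CB}), use (\ref{eq:J2}), and let all $\phi_j$ tend to $0$. The result is
\begin{align}\label{eq:general}
e_z(g)\propto P(g)\prod_i\frac{v(\theta_i)}{\epsilon_{\rho_m}(\theta_i)} .
\end{align}
The product formulas for $\sn$ and $\dn$ finish the proof.
\end{proof}

\subsection{Type C}
Here $\rho_j=m-j+1$.
\begin{theorem}[\textsc{Product formula for $\Sp(2m)$}]\label{thm:C}
\begin{align*}
e_z(g)\propto P(g)\prod_i\frac{F(\theta_i)F(\theta_i+\pi)}{H(\theta_i)^2}.
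\end{align*}
\end{theorem}
\begin{proof}
Keep $\epsilon_l(\theta)=\sin l\theta$. The sum (\ref{eq:M}) is now over positive integers, so $M_{ij}\propto\dn(\theta_i-\phi_j)-\dn(\theta_i+\phi_j)$. By (\ref{eq:J3}) this is the same Cauchy matrix with $v=\sn\cdot\cn$. Hence (\ref{eq:general}) holds with this $v$ and $\epsilon_{\rho_m}(\theta)=\sin\theta$.
\end{proof}

\subsection{Type D}
Here $\rho_j=m-j$. A partition $\lambda$ with $\lambda_m>0$ gives two highest weights, $\lambda$ and $\lambda^-=(\lambda_1,\ldots,\lambda_{m-1},-\lambda_m)$. Both occur in (\ref{eq:weights}), with the same weight and dimension.
\begin{theorem}[\textsc{Product formula for $\SO(2m)$}]\label{thm:D}
\begin{align*}
e_z(g)\propto P(g)\prod_i\frac{H(\theta_i+\pi)}{H(\theta_i)}.
\end{align*}
\end{theorem}
\begin{proof}
Take $\epsilon_0=1$ and $\epsilon_l(\theta)=\sqrt2\cos l\theta$ for $l\ge1$. The quotient $\det(\epsilon_{\lambda_j+\rho_j}(\theta_i))/\delta(\theta)$ equals $\chi_\lambda$ if $\lambda_m=0$, and $(\chi_\lambda+\chi_{\lambda^-})/\sqrt2$ if $\lambda_m>0$. So the Cauchy--Binet expansion of the right side of (\ref{eq:CB}) still tends to a multiple of $e_z(g)$ as $h\to I$. Now $M_{ij}\propto\dn(\theta_i-\phi_j)+\dn(\theta_i+\phi_j)$, and (\ref{eq:general}) holds with $v=\dn$.
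\end{proof}

\subsection{Type A}
For $U(n)$ the highest weights are all $\lambda_1\ge\cdots\ge\lambda_n$ in $\Z^n$, and $\rho_j=\frac{n+1}2-j$. Let $g$ have eigenvalues $x_j=e^{i\theta_j}$. The next formula is a form of the determinant evaluation of \citet{frobenius1882}; see \citet{rosengren2007} for related expansions.
\begin{theorem}[\textsc{Product formula for $U(n)$}]\label{thm:A}
\begin{align*}
e_z(g)\propto H(\pi+\theta_1+\cdots+\theta_n)\prod_{i<j}F(\theta_i-\theta_j)\prod_iH(\theta_i)^{-n}.
\end{align*}
\end{theorem}
\begin{proof}
Put $\vartheta(x)=\prod_{j\ge0}(1-z^{2j}x)(1-z^{2j+2}/x)$ and $\eta=-z^{1-n}$. For $|y_j|=1$, Kronecker's summation and the Frobenius determinant state that
\begin{gather*}
M_{ij}=\sum_{k\in\Z}\frac{(zx_iy_j)^k}{1-\eta z^{2k}}\propto\frac{\vartheta(\eta zx_iy_j)}{\vartheta(zx_iy_j)},\\
\det M\propto\vartheta\Big(\eta z^n\prod_ix_iy_i\Big)\frac{\prod_{i<j}x_jy_j\,\vartheta(x_i/x_j)\vartheta(y_i/y_j)}{\prod_{i,j}\vartheta(zx_iy_j)} .
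\end{gather*}
The coefficient of $(x_iy_j)^k$ in $M_{ij}$ is a constant multiple of $1/\cosh t(k-\frac{n-1}2)$. Expand $\det M$ by Cauchy--Binet, divide by the Vandermonde determinants in $x$ and $y$, and let all $y_j$ tend to $1$. This gives a multiple of $e_z(g)$. It remains to note that $\vartheta(ze^{i\theta})=H(\theta)$ and $x_j\vartheta(x_i/x_j)=(x_j-x_i)F(\theta_i-\theta_j)$.
\end{proof}

On $\SU(n)$, let $e_z$ denote the restriction of this function divided by its integral. That integral is $\sum_{k\in\Z}w_z(k,\ldots,k)$. Its terms are even in $k$, and for $k\ge0$ the ratio of consecutive terms is
\begin{align*}
\frac{\cosh t(k-\frac{n-1}2)}{\cosh t(k+\frac{n+1}2)}\le2z .
\end{align*}
For $z\le\frac14$ the integral is therefore at most $(1+2z)/(1-2z)\le1+8z$.

\subsection{Behavior as $z\rightarrow0$}
In every case $e_z=e^{V_z}$ is a positive probability density on $G$. It is central and satisfies $e_z(g^{-1})=e_z(g)$. Let $E_zf(x)=\int e_z(x^{-1}y)f(y)\,dy$. Write $(\cdot,\cdot)$ for the inner product of $L^2(G)$, and $\dot V_z=\partial_zV_z$. The next lemma contains everything else that is needed about $e_z$.

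\begin{lemma}\label{lem:kernel}
Let $0<z\le\frac14$.
\begin{enumerate}
\item[(i)] If $r>0$ and $r^{-2}\ge z^{-1}+8$, then $\|T_rf\|_2^2\le(f,E_zf)$ for all $f\in L^2(G)$.
\item[(ii)] $V_z(g)$ is smooth in $(z,g)$. For fixed $G$, it tends to $0$ uniformly as $z\to0$.
\item[(iii)] $[V_z]_2+[V_z]_3\le Cnz$ and $[\dot V_z-N\tau]_2\le Cnz$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $E_z$ fixes constants. Its eigenvalues in degree $d\ge1$ are at least $z^d/(1+8z)\ge r^{2d}$. This proves (i).

For the rest, use
\begin{align*}
\log F(\theta)=-\sum_{j\ge1}\frac{2z^{2j}\cos j\theta}{j(1-z^{2j})},\qquad
\log H(\theta)=-\sum_{j\ge1}\frac{2z^{j}\cos j\theta}{j(1-z^{2j})}.
\end{align*}
Let $p_j=\Tr g^j$, except that $p_j=\Tr g^j-1$ in type B. Up to an additive function of $z$ alone, Theorems \ref{thm:B}--\ref{thm:A} give
\begin{align}\label{eq:log}
V_z=\sum_{j\ge1}\frac{\alpha_jp_j-\frac12z^{2j}(p_j^2-p_{2j})}{j(1-z^{2j})}
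\qquad\text{or}\qquad
V_z=\sum_{j\ge1}\frac{2nz^j\re p_j-z^{2j}|p_j|^2}{j(1-z^{2j})}.
\end{align}
The second formula is for $\SU(n)$. The first is for types B, C and D, where $\alpha_j$ equals, respectively,
\begin{align*}
(2m-(-1)^j)z^j-z^{2j},\qquad 2mz^j-(1+(-1)^j)z^{2j},\qquad(2m-1-(-1)^j)z^j .
\end{align*}
Together with $\int e^{V_z}dg=1$, this proves (ii).

A derivative of $p_j$ of order $k\le3$ is a sum of $j^k$ traces, each containing every direction once, with unitary matrices in between. Suppose $a\le2$ of the directions have $|Y|\le1$ and the others have $\|Y\|\le1$. Then each trace is at most $n^{1-a/2}$ in absolute value. Also $|p_j|\le n$. Hence both seminorms $[\cdot]_2$ and $[\cdot]_3$ are at most $j^3$ on $p_j$. By the Leibniz rule they are at most $8nj^3$ on $p_j^2$ and $|p_j|^2$. Now expand (\ref{eq:log}) in powers of $z$. Up to a constant, the coefficient of $z$ is $N\tau$. The coefficient of $z^k$ has both seminorms at most $Cnk^4$. Summing over $k$ gives (iii).
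\end{proof}

\section{Generalization of the Bonami Inequality}\label{sec:Bonami}

\subsection{Linear functions}
This section treats degree one, where the full groups $O(n)$ and $U(n)$ admit an exact bound.

\begin{theorem}[\textsc{Sub-Gaussian bound}]\label{thm:linear}
Let $g$ be Haar distributed on $O(n)$, $U(n)$ or $\Sp(n)$, and let $N$ be $n$, $2n$ or $n$, respectively. For every matrix $A$ in the real span of the group,
\begin{align}\label{eq:sub1}
\E\,e^{\ip Ag}\le e^{|A|^2/2N}.
\end{align}
For each group $G$ of Section \ref{sec:Background} and every $A$ in its real span,
\begin{align}\label{eq:sub2}
\int_Ge^{\ip Ag}dg\le e^{\kappa|A|^2/2N}.
\end{align}
\end{theorem}

In (\ref{eq:sub1}), $|A|^2/N$ is exactly the variance of $\ip Ag$. The main step is that the left side is Schur concave in the squared singular values of $A$. For $U(n)$ this is closely related to the majorization theorem for Schur--Weyl measures of \citet{odonnell2016}. The proof below covers the three families at once. It uses a maximum principle of the kind that \citet{rosler1998} proved for the Dunkl Laplacian.

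\begin{proof}
Regard the group as the unitary $k\times k$ matrices over $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$, and let $\beta=1,2,4$ accordingly. In the quaternionic case this changes the inner product by a factor $2$, which does not affect Step 1. Write $\Phi(A)=\E\,e^{\ip Ag}$.

\emph{Step 1: $\Phi(A)\le\Phi(aI)$, where $a\ge0$ and $|aI|=|A|$.} This is clear for $k=1$, so let $k\ge2$. On the space of all $k\times k$ matrices, solve
\begin{align*}
\partial_tv=\tfrac14\Delta v,\qquad v(0,A)=\exp(-R\,|AA^*-I|^2),
\end{align*}
where $R>0$ and $\Delta$ is the Euclidean Laplacian. The solution depends only on the squared singular values $s_1,\ldots,s_k$. On real diagonal matrices it is a Schwartz function, even in each entry. So it is a smooth, symmetric, rapidly decreasing function of $s\in[0,\infty)^k$, with all its derivatives. In these variables the equation is $\partial_tv=\mathcal Av$, where
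\begin{align*}
\mathcal A=\sum_i\Big(s_i\partial_i^2+\frac\beta2\partial_i\Big)+\beta\sum_{i<j}\frac{s_i\partial_i-s_j\partial_j}{s_i-s_j}.
\end{align*}
Put $v_i=\partial_iv$, $w_{ij}=(v_i-v_j)/(s_i-s_j)$ and $w=w_{12}$. The function $w$ is smooth and vanishes at infinity, and $w=-2Rv\le0$ at time $0$. We claim that $w\le0$ at all times.

Where the $s_i$ are distinct, direct differentiation gives
\begin{align*}
\partial_tv_i&=\mathcal Av_i+\partial_iv_i+\beta\sum_{j\ne i}\frac{s_jw_{ij}}{s_j-s_i},\\
\frac{\mathcal A((s_1-s_2)w)}{s_1-s_2}&=\mathcal Aw+2\,\frac{s_1\partial_1w-s_2\partial_2w}{s_1-s_2}+\beta w\Big(\frac{s_1+s_2}{(s_1-s_2)^2}-\sum_{j\ge3}\frac{s_j}{(s_j-s_1)(s_j-s_2)}\Big).
\end{align*}
Subtract the equation for $v_2$ from that for $v_1$ and divide by $s_1-s_2$. The terms containing $s_1+s_2$ cancel, and $\partial_1v_1-\partial_2v_2=(s_1-s_2)(\partial_1+\partial_2)w$. For $j\ge3$ put $b_1=s_j-s_1$ and $b_2=s_j-s_2$. Outside $\mathcal Aw$, the coefficient of $\beta s_j$ is
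\begin{align*}
\frac1{b_2-b_1}\Big(\frac{w_{1j}}{b_1}-\frac{w_{2j}}{b_2}\Big)-\frac w{b_1b_2}=\frac{w_{2j}-w}{b_1^2}+\frac{w_{1j}-w}{b_2^2}.
\end{align*}
The equality holds because $w_{2j}=w+b_1\Gamma$ and $w_{1j}=w+b_2\Gamma$, where $\Gamma$ is the second divided difference of $v_1,v_2,v_j$ at $s_1,s_2,s_j$. Let $w^{(ij)}$ be $w$ with $s_i$ and $s_j$ exchanged, so that $w_{2j}=w^{(1j)}$ and $w_{1j}=w^{(2j)}$. For all other pairs $w^{(ij)}=w$. The result is
\begin{gather}
\partial_tw=\sum_i\Big(s_i\partial_i^2+\frac\beta2\partial_i\Big)w+(\partial_1+\partial_2)w+2B_{12}w+\beta\sum_{i<j}B_{ij}w,\label{eq:w}\\
B_{ij}w=\frac{s_i\partial_iw-s_j\partial_jw}{s_i-s_j}+s_j\frac{w^{(ij)}-w}{(s_i-s_j)^2}.\notag
\end{gather}
By Taylor's formula, $B_{ij}w$ extends continuously to $s_i=s_j$, with value $\partial_iw+\frac12s_j(\partial_i-\partial_j)^2w$. So (\ref{eq:w}) holds on the closed orthant.

At a global maximum of $w(t,\cdot)$ we have $\partial_iw\le0$, $s_i\partial_iw=0$ and $s_i\partial_i^2w\le0$. If $s_i=s_j>0$ there, then also $(\partial_i-\partial_j)^2w\le0$. Every term on the right of (\ref{eq:w}) is thus nonpositive at such a point. It follows that $w-\varepsilon t$ has no positive maximum on a bounded time interval, for any $\varepsilon>0$. This proves the claim.

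By the Schur--Ostrowski criterion $v(t,\cdot)$ is Schur concave in $s$, so $v(2,A)\le v(2,aI)$. On the other hand, $v(2,A)$ is a constant multiple of
\begin{align*}
e^{-|A|^2/2}\int e^{\ip AY}\,e^{-|Y|^2/2-R|YY^*-I|^2}\,dY .
\end{align*}
The measure in this integral is invariant under the group. After normalization it converges to Haar measure as $R\to\infty$, with uniformly Gaussian tails. Hence $\Phi(A)\le\Phi(aI)$.

\emph{Step 2: scalar matrices.} Moments of the trace count invariant tensors, and these are spanned by pairings \citep[ch.~5]{goodman2009}. On $O(n)$ and $\Sp(n)$ the odd moments vanish and $\E(\Tr g)^{2j}\le(2j-1)!!$. So $\Phi(aI)\le e^{a^2/2}$. On $U(n)$ the trace is rotation invariant and $\E|\Tr g|^{2j}\le j!$. So $\Phi(aI)\le e^{a^2/4}$. Since $|aI|^2=na^2$, this proves (\ref{eq:sub1}).

\emph{Step 3: $\SU(n)$.} Let $g$ be Haar on $\SU(n)$ and let $\phi$ be independent and uniform on $[-\pi/n,\pi/n]$. Then $e^{i\phi}g$ is Haar on $U(n)$, and $\E\,e^{i\phi}=\frac n\pi\sin\frac\pi n$. Jensen's inequality in $\phi$ gives (\ref{eq:sub2}) with the constant $(\frac n\pi\sin\frac\pi n)^{-2}\le1+\pi^2/n^2$.

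\emph{Step 4: $\SO(n)$.} With $g$ Haar on $O(n)$, the left side of (\ref{eq:sub2}) is $\Phi(A)+\Psi(A)$, where $\Psi(A)=\E[\det g\;e^{\ip Ag}]$. Clearly $|\Psi|\le\Phi$. A singular $A$ is fixed by a reflection, so $\Psi$ vanishes on singular matrices. Thus $\Psi=\det A\cdot Q$ for a power series $Q$. Since $(\det g)^2=1$,
\begin{align*}
\det(\partial/\partial A)\,(\det A\cdot Q)=\Phi .
\end{align*}
Decompose polynomials in $A$ under $GL_n\times GL_n$. By the Capelli identity \citep{howe1991}, the operator applied to $Q$ acts on the component $\lambda$ as the scalar $\prod_i(\lambda_i+n+1-i)\ge n!$. The nonzero components of $\Phi$ are positive multiples of zonal polynomials in $AA^T$ \citep{james1964}, so they are nonnegative. Hence $0\le Q\le\Phi/n!$. Using $|\det A|\le(|A|^2/n)^{n/2}$ and $n!\ge(n/e)^n$,
\begin{align*}
|\Psi|/\Phi\le\min\{1,(e^2|A|^2/n^3)^{n/2}\}\le e^2|A|^2/n^3 .
\end{align*}
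This gives (\ref{eq:sub2}), because $2e^2<15$.
\end{proof}

\subsection{Maximizers}
Write $V=V_z$ and $L=\Delta+\ip{\nabla V}{\nabla\,\cdot}$. In this section $0<z\le z_0$, where $z_0\le\frac18$ is a sufficiently small absolute constant. By Lemma \ref{lem:kernel}, (\ref{eq:BE1}) and (\ref{eq:BE2}) then apply to $e_z\,dg$ and to its translates.

\begin{lemma}\label{lem:Poisson}
Let $\varphi$ be smooth, real and central, with $\int\varphi\,e_z\,dg=0$. Then $\varphi=-L\psi$ for a smooth central $\psi$ with $[\psi]_2\le C[\varphi]_2/n$.
\end{lemma}
\begin{proof}
The equation has a unique smooth solution of mean zero, which is central by uniqueness. Let $|X|,|Y|\le1$. The flow of $Y$ consists of isometries, so
\begin{align*}
L(Y\psi)=-Y\varphi-\sum_a(X_aYV)(X_a\psi).
\end{align*}
The derivative of the last sum along $X$ is
\begin{align*}
\sum_a(XX_aYV)(X_a\psi)+\sum_a(X_aYV)(XX_a\psi).
\end{align*}
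Its absolute value is at most $[V]_3\|Z_\psi\|+[V]_2[\psi]_2$, which is at most $Cnz[\psi]_2$ by (\ref{eq:op}). Applying (\ref{eq:BE1}) to $Y\psi$ gives $[\psi]_2\le24[\varphi]_2/n+Cz[\psi]_2$. The last term is absorbed when $z_0$ is small.
\end{proof}

Let $z\le\sigma<1$ and $p=1+\sigma$. Define, over real $f$,
\begin{align*}
c=c(z,\sigma)=\sup_{\|f\|_p=1}(f,E_zf).
\end{align*}
Constants show that $c\ge1$. The operator $E_z$ is compact from $L^p$ to $C(G)$ and has a positive kernel. So the supremum is attained at some $f\ge0$. The Euler--Lagrange equation is
\begin{align}\label{eq:EL}
E_zf=cf^\sigma ,
\end{align}
which shows that $f$ is smooth and strictly positive. Put $u=\log f$ and
\begin{align*}
\Pi(dx,dy)=c^{-1}f(x)f(y)e_z(x^{-1}y)\,dx\,dy,\qquad \D=\int f^p\log f^p\,dg .
\end{align*}
The probability measure $\Pi$ is symmetric, and by (\ref{eq:EL}) both marginals are $f^pdg$. In the next lemma $\E$ denotes expectation with $(x,y)$ distributed as $\Pi$.

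\begin{lemma}\label{lem:main}
There is an absolute constant $C_1\ge1$ such that
\begin{align*}
\E\,\dot V(x^{-1}y)\le\frac{2\D}{p^2}\,(\kappa+C_1\sigma).
\end{align*}
\end{lemma}
\begin{proof}
Let $\mu_x(dy)=e_z(x^{-1}y)\,dy$, and let $L_x$ be the corresponding translate of $L$. The conditional law of $y$ given $x$ is $\pi_x(dy)=f(y)\mu_x(dy)/(cf(x)^\sigma)$. Integration by parts gives
\begin{align}\label{eq:IBP}
-\int L_xh\,d\pi_x=\int\ip{\nabla h}{\nabla u}\,d\pi_x .
\end{align}
Put $\D_x=D(\pi_x\,\|\,\mu_x)$. Since $\E\,u(x)=\D/p\ge0$ and $c\ge1$,
\begin{align}\label{eq:Dx}
\E\,\D_x=(1-\sigma)\D/p-\log c\le\D .
\end{align}

\emph{Step 1: the gradient is controlled by the entropy.} For smooth central $\psi$ define
\begin{align*}
\xi_\psi(y)=\int\nabla_y\big[\psi(x^{-1}y)\big]\,\pi_y(dx).
\end{align*}
For $|Y|\le1$, the function $x\mapsto(Y\psi)(x^{-1}y)$ has Lipschitz constant at most $[\psi]_2$. Its mean under $\mu_y$ is $\int(Y\psi)e_z\,dg$. This is an $\mathrm{Ad}$-invariant linear function of $Y$, so it vanishes because $G$ is semisimple. By (\ref{eq:BE2}) and (\ref{eq:Dx}),
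\begin{align}\label{eq:xi}
\E|\xi_\psi(y)|^2\le48\,[\psi]_2^2\,\D/n .
\end{align}
Differentiating the logarithm of (\ref{eq:EL}) gives $\sigma\nabla u=\xi_V$. As $[V]_2\le Cnz$ and $z\le\sigma$,
\begin{align}\label{eq:J}
\E|\nabla u(y)|^2\le Cn\D .
\end{align}

\emph{Step 2: central functions with small Hessian are negligible.} Let $\varphi=-L\psi$ be as in Lemma \ref{lem:Poisson}. Apply (\ref{eq:IBP}) and then condition on $y$. This gives $\E\,\varphi(x^{-1}y)=\E\ip{\xi_\psi(y)}{\nabla u(y)}$. By (\ref{eq:xi}) and (\ref{eq:J}),
\begin{align}\label{eq:small}
|\E\,\varphi(x^{-1}y)|\le C[\psi]_2\D\le C[\varphi]_2\D/n .
\end{align}
Use this with
\begin{align*}
\varphi=\dot V+\frac N\omega L\tau=(\dot V-N\tau)+\frac N\omega\ip{\nabla V}{\nabla\tau}.
\end{align*}
It is central, and it has mean zero under $e_z\,dg$ because $\int e_z\,dg=1$ for all $z$. By the Leibniz rule, (\ref{eq:op}), and $[\tau]_2,[\tau]_3\le1$,
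\begin{align*}
[\ip{\nabla V}{\nabla\tau}]_2\le2\pi[V]_3[\tau]_2+2[V]_2[\tau]_2+2\pi[V]_2[\tau]_3\le Cnz .
\end{align*}
So $[\varphi]_2\le Cnz$ by Lemma \ref{lem:kernel}. Since $\tau(x^{-1}y)=\ip xy$, formula (\ref{eq:IBP}) gives $-\E\,(L\tau)(x^{-1}y)=\E\ip x{\nabla u(y)}$. By (\ref{eq:small}) and the symmetry of $\Pi$,
\begin{align}\label{eq:step2}
\E\,\dot V(x^{-1}y)\le\frac N\omega\,\E\ip{\nabla u(x)}y+Cz\D .
\end{align}

\emph{Step 3: a second integration by parts.} Fix $x$, and put $A=\nabla u(x)$ and $\ell(y)=\ip Ay$. Then
\begin{align*}
L_x\ell=-\omega\ell+\eta,\qquad\eta(y)=\ip A{yZ_V(x^{-1}y)}.
\end{align*}
The matrix $\int g\,e_z(g)\,dg$ is a real scalar, and $\ip Ax=0$ because $A$ is tangent at $x$. Hence $\int\ell\,d\mu_x=0$, and so $\int\eta\,d\mu_x=0$. Differentiating the two factors of $yZ_V(x^{-1}y)$ shows that
\begin{align*}
\Lip(\eta)\le|A|\,\big(\sup\|Z_V\|+[V]_2\big)\le Cnz|A| .
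\end{align*}
Now (\ref{eq:IBP}) and (\ref{eq:BE2}) give
\begin{align*}
\omega\int\ell\,d\pi_x\le\int\ip A{\nabla u}\,d\pi_x+Cnz|A|\sqrt{\D_x/n}.
\end{align*}
Average over $x$, using the Cauchy--Schwarz inequality, (\ref{eq:Dx}) and (\ref{eq:J}):
\begin{align}\label{eq:step3}
\omega\,\E\ip{\nabla u(x)}y\le\E\ip{\nabla u(x)}{\nabla u(y)}+Cnz\D .
\end{align}

\emph{Step 4: the second variation.} Let $h$ be bounded and real with $\E\,h(x)=0$, and put $f_\varepsilon=f(1+\varepsilon h)$. Then
\begin{align*}
(f_\varepsilon,E_zf_\varepsilon)=c\big(1+\varepsilon^2\,\E\,h(x)h(y)\big),\qquad
\|f_\varepsilon\|_p^2=1+\sigma\varepsilon^2\,\E\,h(x)^2+O(\varepsilon^3).
\end{align*}
Since $f$ is a maximizer, $\E\,h(x)h(y)\le\sigma\,\E\,h(x)^2$. Apply this to each real coordinate of the matrix $\nabla u-\E\nabla u(x)$ and sum. By (\ref{eq:J}),
\begin{align}\label{eq:step4}
\E\ip{\nabla u(x)}{\nabla u(y)}\le|\E\nabla u(x)|^2+C\sigma n\D .
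\end{align}

\emph{Step 5: the mean.} Let $b=\E\,x$. For any linear function $\ell=\ip A\cdot$,
\begin{align*}
p\,\E\ip A{\nabla u(x)}=\int\ip{\nabla\ell}{\nabla f^p}\,dg=\omega\ip Ab .
\end{align*}
So $\E\nabla u(x)=\omega b/p$. The variational formula for entropy and (\ref{eq:sub2}) give $\ip Ab\le\D+\kappa|A|^2/2N$. The choice $A=Nb/\kappa$ yields $N|b|^2\le2\kappa\D$. Combining this with (\ref{eq:step2}), (\ref{eq:step3}) and (\ref{eq:step4}),
\begin{align*}
\E\,\dot V(x^{-1}y)\le\frac{N|b|^2}{p^2}+C\sigma\D\le\frac{2\kappa\D}{p^2}+C\sigma\D .
\end{align*}
Since $p\le2$, the lemma follows.
\end{proof}

\subsection{Polynomials of any degree}
The main theorems can now be stated.

\begin{theorem}[\textsc{Hypercontractivity for the classical groups}]\label{thm:hyper}
There is an absolute constant $C$ with the following property. Let $G$ be $\SO(n)$ or $\SU(n)$ with $n\ge3$ and $\kappa=1+15/n^2$, or $\Sp(2m)$ with $\kappa=1$. If $q\ge2$, $r>0$ and $r^{-2}\ge\kappa(q-1)+C$, then
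\begin{align*}
\|T_rf\|_q\le\|f\|_2\qquad\text{for all }f\in L^2(G).
\end{align*}
\end{theorem}
\begin{proof}
Put $z_1=\min\{z_0,1/(2C_1)\}$ and $\sigma(z)=\kappa z+2C_1z^2$. For $0<z\le z_1$,
\begin{align}\label{eq:sigma}
z\le\sigma(z)\le4z\le\tfrac12,\qquad\sigma'(z)=\kappa+4C_1z\ge\kappa+C_1\sigma(z).
\end{align}
For positive continuous $f$ define
\begin{align*}
\Lambda(z,f)=\log(f,E_zf)-2\log\|f\|_{1+\sigma(z)},\qquad\Lambda(z)=\max_f\Lambda(z,f)=\log c(z,\sigma(z)).
\end{align*}
By (\ref{eq:EL}), a maximizer satisfies $\max f/\min f\le(\max e_z/\min e_z)^{1/\sigma(z)}$. So, locally in $z$, the maximum may be taken over a family of $f$ for which $\Lambda(\cdot,f)$ is uniformly Lipschitz. Hence $\Lambda$ is continuous on $(0,z_1]$.

Fix $z$ and a maximizer $f$ with $\|f\|_p=1$, where $p=1+\sigma(z)$. The derivative of $\log\|f\|_p$ in $p$ is $\D/p^2$. By Lemma \ref{lem:main} and (\ref{eq:sigma}),
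\begin{align*}
\partial_z\Lambda(z,f)=\E\,\dot V(x^{-1}y)-\frac{2\D}{p^2}\sigma'(z)\le0 .
\end{align*}
For $z'<z$ we have $\Lambda(z)-\Lambda(z')\le\Lambda(z,f)-\Lambda(z',f)$. So the upper left Dini derivative of $\Lambda$ is nonpositive everywhere, and $\Lambda$ is nonincreasing. Moreover $0\le\Lambda(z)\le\max V_z$, because $\|f\|_1\le\|f\|_p$. By Lemma \ref{lem:kernel}(ii), $\Lambda(z)\to0$ as $z\to0$. Therefore $\Lambda=0$ on $(0,z_1]$.

Since the kernel is positive, this gives $(f,E_zf)\le\|f\|_{1+\sigma(z)}^2$ for complex $f$ as well. By Lemma \ref{lem:kernel}(i) and duality,
\begin{align*}
\|T_rf\|_{1+1/\sigma(z)}\le\|f\|_2\qquad\text{whenever }r^{-2}\ge z^{-1}+8 .
\end{align*}
If $q\ge q_1=1+1/z_1$, choose $z\le z_1$ with $\sigma(z)=1/(q-1)$. Then
\begin{align*}
z^{-1}=\frac{\kappa+2C_1z}{\sigma(z)}\le\kappa(q-1)+2C_1 .
\end{align*}
If $q<q_1$, use $\|\cdot\|_q\le\|\cdot\|_{q_1}$. The theorem follows with $C=3/z_1+2C_1+8$.
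\end{proof}

\begin{theorem}[\textsc{Bonami inequality in all degrees}]\label{thm:Bonami}
There is an absolute constant $C$ such that, for $G$ as in Theorem \ref{thm:hyper}, every $q\ge2$, every $d\ge0$ and every polynomial $f$ of degree at most $d$ on $G$,
\begin{align*}
\|f\|_q\le(q+C)^{d/2}\|f\|_2 .
\end{align*}
\end{theorem}
\begin{proof}
If $q\le2n^2$, then $\kappa(q-1)\le q+30$. Apply Theorem \ref{thm:hyper} to $\sum_{j\le d}r^{-j}f^{=j}$, whose $L^2$ norm is at most $r^{-d}\|f\|_2$. Suppose $q>2n^2$. The polynomials of degree at most $d$ form a translation invariant space, so its reproducing kernel equals its dimension on the diagonal. That dimension is at most $(2n^2+1)^d$. Hence $\|f\|_\infty\le(q+1)^{d/2}\|f\|_2$.
\end{proof}

\begin{remark}
Taking $f=1+\varepsilon\tau$ with $\varepsilon\to0$ shows that $r^{-2}\ge q-1$ is necessary in Theorem \ref{thm:hyper}, on each group. Theorem \ref{thm:Bonami} is optimal in a similar sense. Suppose that $\|f\|_q\le B^{d/2}\|f\|_2$ in all ranks and degrees of one family. After scaling, $\re g_{11}$ converges with all moments to a standard Gaussian variable. So the same bound holds for the normalized Hermite polynomials $h_d$. Take Gaussian $L^q$ norms in $e^{sx-s^2/2}=\sum_ds^dh_d(x)/\sqrt{d!}$. For any $B'>B$ and $s>0$,
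\begin{align*}
e^{(q-1)s^2/2}\le\sum_d\frac{(Bs^2)^{d/2}}{\sqrt{d!}}\le(1-B/B')^{-1/2}e^{B's^2/2}.
\end{align*}
Letting $s\to\infty$ gives $B\ge q-1$.
\end{remark}

\begin{remark}
The factor $\kappa$ cannot be dropped from Theorem \ref{thm:hyper} for all $G$. If it could, then $f=1+a\tau/\sqrt q$ and $q\to\infty$ would give $\int e^{a\tau}dg\le e^{a^2/2}$ on $\SO(3)$. This fails for small $a>0$, since $\int\tau^2dg=\int\tau^3dg=1$ there.
\end{remark}

Two standard consequences of hypercontractivity now hold without restrictions on the degree.

\begin{cor}[\textsc{Level $d$ inequality}]
Let $G$ be as in Theorem \ref{thm:hyper}, and let $f:G\to[0,1]$ be measurable with mean $\alpha>0$. If $1\le d\le\log(1/\alpha)$, then
\begin{align*}
\|f^{\le d}\|_2^2\le\alpha^2\Big(\frac{2e\log(1/\alpha)}d+C\Big)^d .
\end{align*}
\end{cor}
\begin{proof}
By H\"older's inequality, $\|f^{\le d}\|_2^2=(f,f^{\le d})\le\alpha^{1-1/q}(q+C)^{d/2}\|f^{\le d}\|_2$. Take $q=2\log(1/\alpha)/d$.
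\end{proof}

The constant $2e$ is the same as in the inequality for the discrete cube \citep[ch.~9]{odonnell2014}.

\begin{cor}[\textsc{Logarithmic Sobolev inequality for the degree}]
For $G$ as in Theorem \ref{thm:hyper} and every polynomial $f$ with $\|f\|_2=1$,
\begin{align*}
\int|f|^2\log|f|^2\,dg\le C\sum_dd\,\|f^{=d}\|_2^2 .
\end{align*}
\end{cor}
\begin{proof}
There is an absolute $r\in(0,1)$ such that $T_r$ is a contraction from $L^2$ to $L^4$. The operators $T_\zeta$ with $|\zeta|=1$ are unitary on $L^2$. Stein's interpolation theorem therefore gives $\|T_{r^s}f\|_{q(s)}\le1$ for $0\le s\le1$, where $1/q(s)=\frac12-\frac s4$. Differentiating at $s=0$ gives the inequality with $C=4\log(1/r)$.
\end{proof}

\begin{remark}
The dual form of Theorem \ref{thm:hyper} bears on the tests of the Introduction. Let a sampler on $\SO(n)$ or $\Sp(2m)$ have a density $h\in L^2$, and let $q\ge2$ and $z^{-1}\ge\kappa(q-1)+C$. Then
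\begin{align*}
\sum_\lambda z^{|\lambda|}\Big|\int\chi_\lambda h\,dg\Big|^2\le\sum_dz^d\|h^{=d}\|_2^2\le\|h\|_{q/(q-1)}^2 .
\end{align*}
The left side is one plus the population value of the eigenvalue statistic. The middle term is the same quantity for the Sobolev statistic that uses all matrix coefficients. So either value gives a lower bound on a R\'enyi divergence from Haar measure, and the bound does not deteriorate with the rank.
\end{remark}

\section{Discussion}
The constant $C$ is effective, but no attempt was made to keep it small. The natural remaining question is whether $T_r$ is a contraction from $L^2(\Sp(2m))$ to $L^q$ exactly when $r^{-2}\ge q-1$, and likewise on $O(n)$ and $U(n)$. Theorem \ref{thm:linear} confirms the consequence of this statement for linear functions as $q\to\infty$. The present method loses a relative error of order $z$ in Lemma \ref{lem:main}, and so it does not decide the question. A second direction concerns the kernel. Section \ref{sec:Bonami} uses the product formulas only through positivity, symmetry and Lemma \ref{lem:kernel}. It would be interesting to find kernels with these properties on compact symmetric spaces whose spherical functions are not ratios of determinants.

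\end{document}
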